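# On the convergence and regularity of Lagrange multipliers in the Henig relaxation of state-constrained linear control problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kogut, Leugering and Schiel obtained optimality systems for state-constrained control problems as limits of Henig relaxed systems, assuming that the relaxed multipliers stay bounded. We study when this assumption holds. For coercive convex problems whose constraint map is nonzero at some solution, it is equivalent to the existence of a multiplier. We then treat their Neumann boundary control problem in every dimension $N\ge3$, under a feasibility condition and a compatibility condition between the control and state bounds. In Lipschitz domains, under additional bounds on the data, multipliers exist in $H^{-1/2}$. For smooth domains and data, they can be chosen to be locally bounded functions outside the set where a state bound and the control bound on the same side are both active. If this set is empty, the relaxed multipliers converge strongly in $L^2$. Smooth examples show that this last restriction cannot be dropped and that the exponent $1/2$ is optimal.

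**Keywords:** optimal control, state constraints, Henig dilating cone, regular Lagrange multipliers, Dirichlet-to-Neumann operator

## 1. Introduction

Lagrange multipliers for pointwise state constraints are usually found among the Borel measures (see Casas, 1993, for boundary control). They can be functions when the constraints are of mixed control–state type (Meyer, Rösch and Tröltzsch, 2006), but less is known for pure state constraints. For distributed elliptic control in dimensions two and three, Casas, Mateos and Vexler (2014) obtained multipliers in $H^{-1}$ and bounded adjoint states. Christof and Vexler (2021) proved improved regularity for distributed parabolic control in any dimension, under a compatibility assumption. In the distributed elliptic case one still expects a singular part on the boundary of the contact set (Bergounioux and Kunisch, 2003). For boundary control, Tröltzsch and Yousept (2009) bounded certain regularized multipliers in $L^1$.

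Another approach replaces the ordering cone by a solid Henig dilating cone (Zhuang, 1994; Khan and Sama, 2013). Its stability, and the relation of stability to multipliers, have been studied mainly for least-squares problems (Jadamba, Khan and Sama, 2017, 2019; López and Sama, 2017). Kogut, Leugering and Schiel (2016), cited below as KLS, pass to the limit in the relaxed optimality systems. Their Theorem 7 covers abstract problems, and their Theorem 9 gives $L^2$ multipliers for a Neumann control problem with state constraints on the boundary. Both theorems *assume* that the relaxed multipliers are bounded. KLS verify this only in a situation where all these multipliers vanish.

Our first aim is to determine what this assumption means. Theorem 1 justifies the limit passage without the compactness, weak continuity and attainability hypotheses of KLS. If the constraint map is nonzero at some solution, it also shows that the norms of the relaxed multipliers tend to the least norm of a multiplier, or to infinity if there is none. This part is elementary and close in spirit to the least-squares results just mentioned.

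Our main aim is to prove the assumption for the Neumann problem, with control constraints and for all $N\ge3$. Under hypotheses (N1)–(N2) of Section 5, we obtain the following results.

- In a Lipschitz domain, the assumption holds if the cone is dilated in $H^{1/2}(\partial\Omega)$. The adjoint state can be chosen bounded (Theorem 2).
- For smooth domains and data, it holds in the original space $L^2(\partial\Omega)$, provided the active set of each state bound is separated from that of the control bound on the same side. There are then multipliers in $L^\infty(\partial\Omega)$ (Theorem 3).
- Without this separation, every nonzero positive measure with bounded potential, whose support is not the whole boundary, is the unique multiplier of a smooth problem. The assumption can then fail in $H^s(\partial\Omega)$ for all $s<1/2$ (Theorem 4).

Theorem 2 is a boundary counterpart of the result of Casas, Mateos and Vexler. We know of no earlier counterpart of Theorems 3 and 4 for this problem.

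## 2. Statement of the problem and motivation

Let $X$ be a closed convex subset of a reflexive Banach space $\mathbb X$, and let $I:X\to\mathbb R$ be convex and lower semicontinuous. Let $\mathbb W$ be a Banach space, $\Lambda\subset\mathbb W$ a closed convex cone, and $G:\mathbb X\to\mathbb W$ a continuous affine map. We consider the problem

$$I(x)\to\inf,\qquad x\in X,\quad G(x)\in\Lambda, \tag{1}$$

with value $m$ and solution set $S$. Three hypotheses are in force throughout Sections 2–4.

**(H1)** (Base condition) Some $\ell\in\mathbb W^*$ is strictly positive on $\Lambda\setminus\{0\}$.

With $B=\{z\in\Lambda:\ell(z)=1\}$, the Henig dilating cone is

$$\Lambda_\varepsilon=\operatorname{cl}\{t(d+\varepsilon e):\ t\ge0,\ d\in B,\ \|e\|\le1\}.$$

The relaxed problem is (1) with $\Lambda_\varepsilon$ in place of $\Lambda$. We denote its value by $m_\varepsilon$.

**(H2)** (Nontriviality condition) $G(\hat x)\in\Lambda\setminus\{0\}$ for some $\hat x\in X$.

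**(H3)** (Coerciveness condition) For some $\varepsilon_0\in(0,1/\|\ell\|)$, all sets $\{x\in X: G(x)\in\Lambda_{\varepsilon_0},\ I(x)\le k\}$, $k\in\mathbb R$, are bounded.

These conditions follow from the hypotheses of Theorem 7 in KLS. Writing $\Lambda^*$ for the cone of functionals that are nonnegative on $\Lambda$, we define the multiplier set

$$\mathcal M=\{\mu\in\Lambda^*:\ I(x)-\langle\mu,G(x)\rangle\ge m\quad\forall x\in X\}. \tag{2}$$

The set $\mathcal M_\varepsilon$ is defined in the same way from $\Lambda_\varepsilon$ and $m_\varepsilon$. For any $x^0\in S$, an element $\mu\in\Lambda^*$ belongs to $\mathcal M$ exactly when $\langle\mu,G(x^0)\rangle=0$ and $x^0$ minimizes $I-\langle\mu,G\rangle$ on $X$.

**Remark 1** In KLS, one has $x=(u,y)$, $G(x)=Fy+F_0$ and $X=\{u\in U_{ad},\ L_1u+L_2y+f=0\}$. There $I$ is differentiable, and $L_2$ is an isomorphism modulo its kernel. Let $(u^0,y^0)$ be any solution. Then $\mu\in\mathcal M$ if and only if there is $p$ such that

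$$\mu\in\Lambda^*,\quad \langle\mu,Fy^0+F_0\rangle=0,\quad L_2^*p=I_y'-F^*\mu,\quad \langle I'_u-L_1^*p,u-u^0\rangle\ge0\ \ \forall u\in U_{ad},$$

the derivatives being taken at $(u^0,y^0)$. Indeed, variations of $y$ in $\ker L_2$ show that $I'_y-F^*\mu$ annihilates this kernel, which defines $p$. The remaining variations give the inequality, and the converse follows from convexity. Up to the sign of $\mu$, this is the system (61)–(64) of KLS. The same holds for the relaxed problems, so it suffices to study $\mathcal M$ and $\mathcal M_\varepsilon$.

## 3. Henig relaxation and its basic estimates

From now on $0<\varepsilon\le\varepsilon_0$.

**Lemma 1** *We have $\Lambda\setminus\{0\}\subset\operatorname{int}\Lambda_\varepsilon$, and*

$$\langle\mu,z\rangle\ge\varepsilon\|\mu\|\,\ell(z)\qquad\forall\mu\in\Lambda_\varepsilon^*,\ z\in\Lambda, \tag{3}$$

$$\operatorname{dist}(z,\Lambda)\le\frac{\varepsilon\,\ell(z)}{1-\varepsilon\|\ell\|}\qquad\forall z\in\Lambda_\varepsilon. \tag{4}$$

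**Proof** For $z\in\Lambda$, the ball with centre $z$ and radius $\varepsilon\ell(z)$ lies in $\Lambda_\varepsilon$. This gives the inclusion and (3). If $z=t(d+\varepsilon e)$, then $\operatorname{dist}(z,\Lambda)\le t\varepsilon$ and $\ell(z)\ge t(1-\varepsilon\|\ell\|)$. Passing to the closure, we get (4). □

The next statement is essentially contained in KLS.

**Proposition 1** *The set $S$ is nonempty and weakly compact. Each relaxed problem has a solution $x_\varepsilon$, and $\mathcal M_\varepsilon\ne\emptyset$. As $\varepsilon\to0$, we have $m_\varepsilon\to m$, the solutions $x_\varepsilon$ stay bounded, and their weak cluster points belong to $S$.*

**Proof** The feasible sets are closed and convex, and $m_\varepsilon\le m$. Thus (H3) gives existence, compactness and boundedness. Since $G(\hat x)\in\operatorname{int}\Lambda_\varepsilon$, the Slater condition holds, and hence $\mathcal M_\varepsilon\neq\emptyset$ (Luenberger, 1969, Section 8.3).

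Let $x_{\varepsilon_k}\rightharpoonup x$ with $\varepsilon_k\to0$. By (4) and weak lower semicontinuity, $\operatorname{dist}(G(x),\Lambda)=0$. Therefore $m\le I(x)\le\liminf m_{\varepsilon_k}\le m$. □

## 4. Asymptotic analysis of the relaxed multipliers

We set

$$t^*=\max_{x\in S}\ell(G(x)),\qquad \sigma=\inf\{\|\mu\|:\mu\in\mathcal M\}\in[0,\infty].$$

Thus $t^*>0$ unless $G$ vanishes on $S$, and $\sigma=\infty$ means that $\mathcal M=\emptyset$.

**Theorem 1** *Assume (H1)–(H3). Choose relaxed solutions $x_\varepsilon$ and multipliers $\mu_\varepsilon\in\mathcal M_\varepsilon$ arbitrarily.*

*(i) Every weak-∗ cluster point of $\mu_\varepsilon$ as $\varepsilon\to0$ belongs to $\mathcal M$, and $\liminf\|\mu_\varepsilon\|\ge\sigma$.*

*(ii) If $t^*>0$, then*

$$\lim_{\varepsilon\to0}\|\mu_\varepsilon\|=\sigma,\qquad\lim_{\varepsilon\to0}\frac{m-m_\varepsilon}{\varepsilon}=\sigma t^*.$$

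*(iii) If $t^*>0$, $\sigma<\infty$ and $\mathbb W^*$ is uniformly convex, then $\mu_\varepsilon$ converges in norm to the element $\mu^0$ of least norm in $\mathcal M$. Moreover,*

$$0\le I(x_\varepsilon)-\langle\mu^0,G(x_\varepsilon)\rangle-m=o(\varepsilon). \tag{5}$$

**Proof** We have $\mu_\varepsilon\in\Lambda^*$ and $I(x)-\langle\mu_\varepsilon,G(x)\rangle\ge m_\varepsilon$ for each $x\in X$. Since $m_\varepsilon\to m$, cluster points satisfy (2). The Banach–Alaoglu theorem then gives the lower bound in (i).

Let $x^*\in S$ realize $t^*$. The definition of $\mathcal M_\varepsilon$ and (3) yield

$$\varepsilon t^*\|\mu_\varepsilon\|\le\langle\mu_\varepsilon,G(x^*)\rangle\le m-m_\varepsilon. \tag{6}$$

Together with (i), this proves (ii) when $\sigma=\infty$. Otherwise, for each $\mu\in\mathcal M$, relations (2) and (4) give

$$m-m_\varepsilon\le-\langle\mu,G(x_\varepsilon)\rangle\le\|\mu\|\frac{\varepsilon\,\ell(G(x_\varepsilon))}{1-\varepsilon\|\ell\|}. \tag{7}$$

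By Proposition 1, $\limsup\ell(G(x_\varepsilon))\le t^*$. Hence (ii) follows from (i), (6) and (7).

In case (iii), the closed convex set $\mathcal M$ has a unique element of least norm. By (i) and (ii), $\mu_\varepsilon\rightharpoonup\mu^0$ and $\|\mu_\varepsilon\|\to\|\mu^0\|$, so the convergence is strong. Finally, (5) follows from (ii) and (7) with $\mu=\mu^0$. □

By Remark 1, part (i) contains Theorem 7 of KLS, for every solution and without their conditions (jjj) and (v)–(vjj). The role of the least-norm multiplier in sensitivity analysis is classical (see Bertsekas, 2004).

## 5. Optimality conditions for the Neumann boundary control problem in Lipschitz domains

Let $\Omega\subset\mathbb R^N$, $N\ge3$, be a bounded connected Lipschitz domain with boundary $\Gamma$. Let $h,y_d\in L^2(\Omega)$, $w_d,\xi_1,\xi_2\in L^2(\Gamma)$ and $\zeta\in H^1(\Gamma)$. The problem of KLS, with the cost halved, is

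$$\begin{gathered}
I(u,y)=\tfrac12\|y-y_d\|^2_{L^2(\Omega)}+\tfrac12\|u-w_d\|^2_{L^2(\Gamma)}\to\inf,\\
-\Delta y=h\ \text{ in }\Omega,\qquad\partial_\nu y=u,\quad \xi_1\le u\le\xi_2,\quad 0\le y\le\zeta\ \text{ on }\Gamma.
\end{gathered} \tag{8}$$

Let $Y_0$ and $Y_\zeta$ solve $-\Delta Y=h$ with Dirichlet data $0$ and $\zeta$, and let $g_0$ and $g_\zeta$ be their normal derivatives. We use two hypotheses.

**(N1)** (Feasibility condition) $\zeta\ge\alpha$ for a constant $\alpha>0$, and $\xi_1\le g_0\le\xi_2$. Neither $\xi_1$ nor $\xi_2$ equals $g_0$ as an element of $L^2(\Gamma)$.

**(N2)** (Compatibility condition) $\xi_1\le g_\zeta$, and $g_0-M_0\le w_d\le g_\zeta+M_0$ for a constant $M_0$. In addition, $Y_0-y_d$ and $Y_\zeta-y_d$ belong to $L^q(\Omega)$ for some $q>N/2$.

The first part of (N1) is (82)–(83) of KLS. The second part excludes only the case in which $g_0$ is the sole control admitting a state. For constant $\zeta$, the inequality $\xi_1\le g_\zeta$ follows from (N1). The rest of (N2) is automatic for smooth domains and data, and its integrability requirement is automatic for $N=3$.

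We first rewrite the problem on $\Gamma$. Put $H=H^{1/2}(\Gamma)$, let $P$ be the harmonic extension, and define the Dirichlet-to-Neumann operator $D:H\to H^*$ by

$$\langle D\varphi,\psi\rangle=\mathcal E(\varphi,\psi)=\int_\Omega\nabla P\varphi\cdot\nabla P\psi,\qquad\mathcal E(\varphi)=\mathcal E(\varphi,\varphi).$$

Here $P\psi$ may be replaced by any $H^1$ extension of $\psi$. In particular,

$$\mathcal E(\varphi,\varphi^+)=\int_\Omega|\nabla(P\varphi)^+|^2\ge\mathcal E(\varphi^+). \tag{9}$$

For $y\in H^1(\Omega)$ with $\Delta y\in L^2(\Omega)$, a theorem of Nečas states that $y|_\Gamma\in H^1(\Gamma)$ if and only if $\partial_\nu y\in L^2(\Gamma)$, with the corresponding estimates (McLean, 2000, Theorem 4.24). Thus $g_0,g_\zeta\in L^2(\Gamma)$, and $D$ maps $H^1(\Gamma)/\mathbb R$ isomorphically onto the functions of mean zero in $L^2(\Gamma)$.

We may therefore write $y=Y_0+Pv$ and $u=g_0+Dv$. With $a=\xi_1-g_0$ and $b=\xi_2-g_0$, set

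$$X=\{v\in H^1(\Gamma):a\le Dv\le b\},\qquad\mathcal C=\{\varphi\in H:0\le\varphi\le\zeta\}.$$

Assume (N1). Then $a\le0\le b$ and $\int_\Gamma a<0<\int_\Gamma b$. The cost is strictly convex and coercive in $v\in H^1(\Gamma)$. Hence (8) has a unique solution $(u^0,y^0)$, with trace $v^0$.

For $0\le s\le1$, we apply Section 4 with $\mathbb W=H^s(\Gamma)^2$ under a Hilbert norm, with $\Lambda$ the cone of nonnegative pairs, and with

$$G(v)=(v,\zeta-v),\qquad\ell(z_1,z_2)=\int_\Gamma(z_1+z_2).$$

The choice $s=0$ is that of KLS. We denote the multiplier set by $\mathcal M^s$, and note that $\mathcal M^s\subset\mathcal M^{s'}$ for $s\le s'$. Hypotheses (H1)–(H3) hold, and $t^*=\int_\Gamma\zeta>0$.

**Corollary 1** *Assume (N1), and let $0\le s\le1$. If $\mathcal M^s=\emptyset$, then $\|\mu_\varepsilon\|_{H^{-s}}\to\infty$ for every choice of relaxed multipliers. Otherwise, with $\mu^0$ the element of least norm in $\mathcal M^s$,*

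$$\begin{gathered}
\|\mu_\varepsilon-\mu^0\|_{H^{-s}}\to0,\qquad m-m_\varepsilon=\varepsilon\|\mu^0\|_{H^{-s}}\int_\Gamma\zeta+o(\varepsilon),\\
\|u_\varepsilon-u^0\|_{L^2(\Gamma)}+\|y_\varepsilon-y^0\|_{L^2(\Omega)}=o(\sqrt\varepsilon).
\end{gathered} \tag{10}$$

**Proof** Apply Theorem 1. The quadratic functional $I-\langle\mu^0,G\rangle$ attains its minimum over $X$ at $v^0$. Hence the expression in (5) is at least $\frac12\|u_\varepsilon-u^0\|^2+\frac12\|y_\varepsilon-y^0\|^2$. □

It remains to decide when $\mathcal M^s\ne\emptyset$. The optimality system for (8) reads

$$\mu_1,\mu_2\ge0,\qquad\langle\mu_1,y^0\rangle=\langle\mu_2,\zeta-y^0\rangle=0, \tag{11}$$

$$-\Delta p=y_d-y^0\ \text{ in }\Omega,\qquad\partial_\nu p=\mu_1-\mu_2\ \text{ on }\Gamma, \tag{12}$$

$$u^0=\max\{\xi_1,\min\{w_d+p,\xi_2\}\}. \tag{13}$$

Multiplying $p,\mu_1,\mu_2$ by $-2$ gives the system in Theorem 9 of KLS.

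Write $\Pi(\varphi)=\max\{a,\min\{\varphi,b\}\}$. For $\varphi\in L^2(\Gamma)$, the continuous function $\beta\mapsto\int_\Gamma\Pi(\varphi+\beta)$ changes sign on $\mathbb R$. Let $\beta$ be a zero. Then

$$\Pi(\varphi+\beta)\ \text{ is the $L^2$ projection of $\varphi$ onto }\ DX=\Big\{k:\ a\le k\le b,\ \int_\Gamma k=0\Big\}, \tag{14}$$

because it satisfies the variational inequality of this projection.

**Lemma 2** *Assume (N1), and let $\mu\in H^{-s}(\Gamma)^2$ with $0\le s\le1/2$. If a feasible pair $(u^0,y^0)$ satisfies (11)–(13) with some $p\in H^1(\Omega)$, then it is optimal and $\mu\in\mathcal M^s$. Conversely, each $\mu\in\mathcal M^s$ satisfies (11)–(13) with the optimal pair and some $p\in H^1(\Omega)$.*

**Proof** If (11) and (12) hold, Green's formula gives, for all $v\in X$,

$$I(u,y)-\langle\mu,G(v)\rangle-I(u^0,y^0)=\int_\Gamma(u^0-w_d-p)(u-u^0)+\tfrac12\|u-u^0\|^2+\tfrac12\|y-y^0\|^2. \tag{15}$$

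Under (13) the right side is nonnegative, which proves the first assertion.

Conversely, each $\mu\in\mathcal M^s$ satisfies (11). Varying $v^0$ by constants gives $\int_\Omega(y_d-y^0)+\langle\mu_1-\mu_2,1\rangle=0$, so (12) is solvable. By (15), $Dv^0$ is the projection of $w_d-g_0+p$ onto $DX$. By (14), adding a constant to $p$ gives (13). □

The next proposition is the main tool. The regularization in its proof is inspired by the resolvent method of Brezis and Stampacchia (1968). Set

$$\kappa=\min\Big\{\int_\Gamma\min(1,b),\ \int_\Gamma\min(1,-a)\Big\}>0.$$

**Proposition 2** *Assume (N1) and $a\le D\zeta$. Let $w\in L^2(\Gamma)$ and $c\in\mathbb R$, and let $v^0$ minimize*

$$J(v)=\tfrac12\|Dv-w\|_{L^2(\Gamma)}^2-c\int_\Gamma v$$

*over $X\cap\mathcal C$. Suppose that $\psi_1,\psi_2\in H$ and $M>0$ satisfy*

$$|\psi_i|\le M,\qquad w+\psi_1\ge0,\qquad w+\psi_2\le D\zeta.$$

*Then there is $r\in H\cap L^\infty(\Gamma)$ such that*

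$$Dv^0=\Pi(w+r),\qquad\langle Dr-c,\varphi-v^0\rangle\ge0\quad\forall\varphi\in\mathcal C. \tag{16}$$

*The norm $\|r\|_\infty$ is bounded in terms of $\Omega$, $\alpha$, $\zeta$, $\kappa$ and upper bounds for $M$, $|c|$, $\|w\|_{L^2}$. Moreover, $r$ is the $L^2$ limit of a sequence of functions $r_\tau\in H\cap L^\infty(\Gamma)$ such that, for $\varphi\in H$,*

$$\begin{aligned}
\langle Dr_\tau-c,\varphi\rangle&\le0&&\text{if }\ 0\le\varphi\le\text{const}\cdot(r_\tau-\psi_1)^+,\\
\langle Dr_\tau-c,\varphi\rangle&\ge0&&\text{if }\ 0\le\varphi\le\text{const}\cdot(\psi_2-r_\tau)^+.
\end{aligned} \tag{17}$$

**Proof** *Step 1: regularization.* For $0<\tau\le\alpha/(4M)$, let

$$\mathcal C_\tau=\{z\in H:\tau\psi_1\le z\le\zeta+\tau\psi_2\}.$$

This set is bounded in $L^2(\Gamma)$, uniformly in $\tau$. It contains every $z\in H$ with $\alpha/4\le z\le3\alpha/4$. Minimize

$$\tfrac12\|Dv-w\|^2+\frac1{2\tau}\mathcal E(z-v)-c\int_\Gamma z\qquad\text{over }(v,z)\in X\times\mathcal C_\tau.$$

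We may normalize the mean of $v$, so the direct method gives a minimizer $(v,z)$. Comparison with $(\alpha/2,\alpha/2)$ gives $\|Dv\|_{L^2}\le C$. Throughout the proof, $C$ depends only on the quantities listed in the statement.

Optimality in $v$ says that $Dv$ is the projection of $w+(z-v)/\tau$ onto $DX$. By (14), we can add a constant to $v$ so that $r=r_\tau:=(z-v)/\tau$ satisfies the first of the relations

$$Dv=\Pi(w+r),\qquad\langle Dr-c,\varphi-z\rangle\ge0\quad\forall\varphi\in\mathcal C_\tau. \tag{18}$$

The second relation expresses optimality in $z$.

*Step 2: $v$ belongs to $\mathcal C$.* On $\{v<0\}$ we have $r>\psi_1$, hence $w+r>0$ and $Dv\ge0$. By (9) applied to $-v$, either $v\ge0$ or $v$ is a negative constant. In the latter case $0=Dv=\min(w+r,b)$ with $w+r>0$. This forces $b=0$, contrary to (N1).

On $\{v>\zeta\}$ we have $r<\psi_2$, hence $w+r<D\zeta$ and $Dv\le\max(a,w+r)\le D\zeta$. By (9), either $v\le\zeta$ or $v-\zeta$ is a positive constant. In the latter case $D\zeta=\Pi(w+r)>w+r$. This forces $D\zeta=a$, which is impossible since $\int_\Gamma a<0$.

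Thus $0\le v\le\zeta$, and consequently

$$z-\tau\psi_1\ge\tau(r-\psi_1)^+,\qquad\zeta+\tau\psi_2-z\ge\tau(\psi_2-r)^+.$$

For $\varphi$ as in (17) and small $t>0$, the function $z-t\varphi$, respectively $z+t\varphi$, therefore lies in $\mathcal C_\tau$. So (18) implies (17).

*Step 3: energy bound.* Let $T=\max\{-M,\min\{r,M\}\}$. Since $r-T=(r-M)^+-(-M-r)^+$, (17) gives $\langle Dr-c,r-T\rangle\le0$. Taking $\varphi=\alpha/2-\alpha T/(4M)$ in (18), we get

$$\frac{\alpha}{4M}\langle Dr-c,T\rangle\le-\mathcal E(r,z)-c\int_\Gamma(\alpha/2-z).$$

As $(w+r)\Pi(w+r)\ge0$, we have

$$\mathcal E(r,z)=\tau\mathcal E(r)+\int_\Gamma r\,Dv\ge-\int_\Gamma w\,Dv\ge-C.$$

Combining these estimates yields

$$\mathcal E(r)\le C+c\int_\Gamma r. \tag{19}$$

To control the mean $\bar r$ of $r$, let $\Gamma'=\{w+r\le1\}$. Outside $\Gamma'$ we have $Dv\ge\min(1,b)$. Since $\int_\Gamma Dv=0$,

$$\kappa\le|\Gamma'|-\int_{\Gamma'}Dv\le|\Gamma'|+C|\Gamma'|^{1/2}.$$

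Hence $|\Gamma'|\ge1/C$. On $\Gamma'$ we have $\bar r\le1+|w|+|r-\bar r|$. Averaging over $\Gamma'$ and using the Poincaré and trace inequalities gives $\bar r\le C(1+\mathcal E(r)^{1/2})$. The set $\{w+r\ge-1\}$ gives the same bound for $-\bar r$. Now (19) implies $\|r\|_H\le C$.

*Step 4: uniform bound.* Let $\rho=2(N-1)/(N-2)>2$. For $k\ge M$, put $\varphi=(r-k)^+$ and $\omega(k)=|\{r>k\}|\le C/k^2$. By (9), (17) and the trace embedding,

$$\|\varphi\|_{L^\rho}^2\le C\big(\|\varphi\|_{L^1}+\|\varphi\|_{L^2}^2\big)\le C\omega(k)^{1-1/\rho}\|\varphi\|_{L^\rho}+C\omega(k)^{1-2/\rho}\|\varphi\|^2_{L^\rho}.$$

For $k\ge k_0$, with $k_0\le C$, the last term can be absorbed. Therefore

$$(k'-k)^\rho\,\omega(k')\le C\omega(k)^{\rho-1}\qquad(k'>k\ge k_0).$$

Since $\rho-1>1$, Stampacchia's lemma (Kinderlehrer and Stampacchia, 1980, Lemma II.B.1) shows that $\omega$ vanishes beyond a level $C$. The same argument applies to $-r$. Thus $\|r\|_\infty\le C$.

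*Step 5: limit passage.* We restore the index $\tau$. Along a sequence $\tau\to0$, the functions $r_\tau$ converge weakly in $H$ and strongly in $L^2(\Gamma)$ to some $r$ with $\|r\|_\infty\le C$. By (18) and Step 2, we may also assume that $v_\tau\to v\in X\cap\mathcal C$ in $H^1(\Gamma)$, where $Dv=\Pi(w+r)$. Then $z_\tau\to v$ strongly in $H$.

For $\varphi\in\mathcal C$, the function $(1-2\tau M/\alpha)\varphi+\tau M$ belongs to $\mathcal C_\tau$. So (18) gives $\langle Dr-c,\varphi-v\rangle\ge0$ in the limit. Finally,

$$0\ge J(v^0)-J(v)=\int_\Gamma(Dv-w-r)D(v^0-v)+\langle Dr-c,v^0-v\rangle+\tfrac12\|D(v^0-v)\|^2.$$

All three terms on the right are nonnegative, so they vanish. This proves (16). □

**Theorem 2** *Let $\Omega$ be a Lipschitz domain as above, and assume (N1)–(N2). Then the system (11)–(13) has a solution with*

$$p\in H^1(\Omega)\cap L^\infty(\Omega),\qquad\mu_1,\mu_2\in H^{-1/2}(\Gamma).$$

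*Consequently, (10) holds for every $s\in[1/2,1]$.*

**Proof** The maximum principle gives $Y_0\le y^0\le Y_\zeta$, so $y_d-y^0\in L^q(\Omega)$. Let $c=|\Gamma|^{-1}\int_\Omega(y_d-y^0)$, and let $\hat p\in H^1(\Omega)$ be the solution with mean zero of

$$-\Delta\hat p=y_d-y^0,\qquad\partial_\nu\hat p=-c.$$

Since $q>N/2$, we have $\|\hat p\|_\infty\le C\|y_d-y^0\|_{L^q}$ (see Nittka, 2011). Set $w=w_d-g_0+\hat p|_\Gamma$. The identity

$$\int_\Omega(y_d-y^0)Pv=\int_\Gamma\hat p\,Dv+c\int_\Gamma v$$

shows that $J$ and the cost in (8) have the same derivative at $v^0$. By convexity, $v^0$ minimizes $J$ over $X\cap\mathcal C$.

As $D\zeta=g_\zeta-g_0$, hypothesis (N2) allows us to apply Proposition 2 with $\psi_1=M$ and $\psi_2=-M$ for a large constant $M$. Put $p=\hat p+Pr$ and $\lambda=Dr-c\in H^*$. Then $p$ is bounded, (13) holds, and $\partial_\nu p=\lambda$.

It remains to split $\lambda$ into two nonnegative elements of $H^*$. Let $\Theta=(1-Pv^0/\alpha)^+$, so that $0\le\Theta\le1$. We have $Dv^0\ge\min(w+r,0)\ge-C$. For $\Phi\in C^\infty(\overline\Omega)$, testing the equation for $Pv^0$ with $\Theta\Phi^2$ gives

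$$\alpha\int_\Omega\big(|\nabla\Theta|^2\Phi^2+2\Theta\Phi\,\nabla\Theta\cdot\nabla\Phi\big)=-\int_\Gamma Dv^0\,\Theta\Phi^2\le C\|\Phi\|^2_{L^2(\Gamma)}.$$

Hence $\|\Phi\nabla\Theta\|_{L^2(\Omega)}\le C\|\Phi\|_{H^1(\Omega)}$. Multiplication by $\Theta$ is thus bounded on $H^1(\Omega)$, and multiplication by its trace $\theta$ is bounded on $H$. Define

$$\mu_1=\theta\lambda\in H^*,\qquad\mu_2=-(1-\theta)\lambda\in H^*.$$

If $\varphi\in H$ and $0\le\varphi\le\alpha$, then $v^0+\theta\varphi$ and $v^0-(1-\theta)\varphi$ lie in $\mathcal C$. By (16), scaling and truncation, $\mu_1,\mu_2\ge0$. Testing (16) with $(1-\theta)v^0$ and with $\theta v^0+(1-\theta)\zeta$ gives $\langle\mu_1,v^0\rangle\le0$ and $\langle\mu_2,\zeta-v^0\rangle\le0$. This proves (11). Lemma 2 and Corollary 1 complete the proof. □

**Remark 2** Under (N1)–(N2), the original relaxation with $s=0$ also converges at an explicit rate, even if its multipliers blow up. Let $\mu$ be given by Theorem 2. By (15), interpolation and (4),

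$$m-m_\varepsilon+\tfrac12\|u_\varepsilon-u^0\|^2\le-\langle\mu,G(v_\varepsilon)\rangle\le C\|G(v_\varepsilon)^-\|_{L^2}^{1/2}\|G(v_\varepsilon)\|_{H^1}^{1/2}\le C\sqrt\varepsilon.$$

## 6. Bounded and singular multipliers in smooth domains

In this section $\Gamma$ is of class $C^\infty$. We call the data *smooth* if $h,y_d\in C^\infty(\overline\Omega)$ and $w_d,\xi_1,\xi_2,\zeta\in C^\infty(\Gamma)$.

The operator $D$ is now a classical elliptic pseudodifferential operator of order one, with the same principal symbol as $(-\Delta_\Gamma)^{1/2}$ (Taylor, 1996, Chapter 7, Section 11). Hence

$$D^2=-\Delta_\Gamma+R,\qquad R\ \text{ of order at most one}. \tag{20}$$

We use the pseudolocality of such operators, their boundedness on the scale $W^{k,\rho}$ for $1<\rho<\infty$, and local elliptic regularity on this scale (Taylor, 1996, Chapters 7 and 13).

For smooth data, $Dv^0$ is bounded. So $v^0\in W^{1,\rho}(\Gamma)$ for all $\rho<\infty$, and the contact sets

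$$K_1=\{v^0=0\},\qquad K_2=\{v^0=\zeta\}$$

are compact and disjoint. Let $A_i$ be the closed set of points all of whose neighbourhoods meet $\{u^0=\xi_i\}$ in positive measure. Put

$$\Sigma=(K_1\cap A_1)\cup(K_2\cap A_2).$$

The control bounds may be active when $\Sigma=\emptyset$, and no condition is placed on $K_1\cap A_2$ or $K_2\cap A_1$.

**Theorem 3** *Let $\Gamma$ and the data be smooth. Assume (N1) and $\xi_1\le g_\zeta$.*

*(i) The system (11)–(13) has a solution with $p\in H^1(\Omega)\cap L^\infty(\Omega)$ and*

$$\mu_1,\mu_2\in H^{-1/2}(\Gamma)\cap L^\infty_{\rm loc}(\Gamma\setminus\Sigma).$$

*(ii) If $\Sigma=\emptyset$, then $\mu_1,\mu_2\in L^\infty(\Gamma)$ and (10) holds for all $s\in[0,1]$. In particular, the relaxed multipliers of KLS converge strongly in $L^2(\Gamma)^2$.*

*(iii) There is a constant $M_*$, depending only on $\Omega,h,y_d,w_d,\zeta$, such that $\Sigma=\emptyset$ whenever $\xi_1<g_0-M_*$ and $\xi_2>g_0+M_*$.*

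**Proof** Define $c$, $\hat p$ and $w$ as in Theorem 2. Let $Z$ solve $-\Delta Z=y_d-y^0$ with zero Dirichlet data. Since $y^0$ is bounded, $Z\in C^1(\overline\Omega)$. Green's formula gives $D(\hat p|_\Gamma)=-\partial_\nu Z-c$. Thus $Dw\in L^\infty(\Gamma)$, and $w\in W^{1,\rho}(\Gamma)$ for all $\rho<\infty$.

This time we apply Proposition 2 with

$$\psi_1=-w,\qquad\psi_2=D\zeta-w.$$

From $r$ we construct $p,\mu_1,\mu_2$ as in Theorem 2. By (11), $\mu_i$ is a nonnegative measure supported in $K_i$. Set

$$\eta_1=(a-w-r)^+,\qquad\eta_2=(w+r-b)^+.$$

Then $\eta_i=0$ a.e. outside $A_i$, and $Dv^0=w+r+\eta_1-\eta_2$. Applying $D$ and using (20), we obtain

$$-\Delta_\Gamma v^0+Rv^0=Dw+c+\mu_1-\mu_2+D\eta_1-D\eta_2. \tag{21}$$

*Step 1: a Kato-type inequality.* We claim that, in the sense of distributions,

$$D\eta_1\le C,\qquad D\eta_2\le C. \tag{22}$$

Let $e=w+r_\tau-b$, let $\chi_\delta(t)=\min(t^+/\delta,1)$, and let $0\le\varphi\in C^\infty(\Gamma)$. Since $b\ge0$, we have $e^+\le(r_\tau-\psi_1)^+$. So (17) yields

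$$\mathcal E(e,\varphi\chi_\delta(e))\le\int_\Gamma\big(c+D(w-b)\big)\varphi\chi_\delta(e)\le C\int_\Gamma\varphi.$$

Use $P\varphi\cdot\chi_\delta(Pe)$ as the extension of $\varphi\chi_\delta(e)$. As $P\varphi\ge0$ and $\chi_\delta'\ge0$, the left side is at least

$$\int_\Omega\chi_\delta(Pe)\nabla Pe\cdot\nabla P\varphi\ \xrightarrow{\ \delta\to0\ }\ \int_\Omega\nabla(Pe)^+\cdot\nabla P\varphi=\int_\Gamma e^+D\varphi.$$

Letting $\tau\to0$ proves (22) for $\eta_2$. For $\eta_1$, take $e=a-w-r_\tau$. Then $e^+\le(\psi_2-r_\tau)^+$ because $a\le D\zeta$, and the second line of (17) applies in the same way.

*Step 2: absolute continuity.* On the open set $O=\Gamma\setminus(A_1\cup K_2)$, we have $\mu_2=0$ and $\eta_1=0$. In particular, $D\eta_1$ is smooth there. By (21) and (22),

$$\mu_1\le-\Delta_\Gamma v^0+f_1\ \text{ in }O,\qquad f_1=Rv^0-Dw-c-D\eta_1+C. \tag{23}$$

Here $f_1\in L^\rho_{\rm loc}(O)$ for all $\rho<\infty$. By density, (23) can be tested with nonnegative $H^1$ functions of compact support in $O$.

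Let $0\le\varphi\in C_c^\infty(O)$ and $\theta_\delta=(1-v^0/\delta)^+$. Since $0\le\varphi(1-\theta_\delta)\le\|\varphi\|_\infty v^0/\delta$, relation (11) gives $\langle\mu_1,\varphi\rangle=\langle\mu_1,\varphi\theta_\delta\rangle$. Also $\nabla_\Gamma v^0\cdot\nabla_\Gamma\theta_\delta\le0$. Therefore

$$\langle\mu_1,\varphi\rangle\le\int_\Gamma\theta_\delta\nabla_\Gamma v^0\cdot\nabla_\Gamma\varphi+\int_\Gamma f_1\varphi\theta_\delta.$$

Let $\delta\to0$. Since $\nabla_\Gamma v^0=0$ a.e. on $K_1$, we arrive at

$$0\le\mu_1\le f_1\mathbf 1_{K_1}\quad\text{in }O. \tag{24}$$

On $\Gamma\setminus(A_2\cup K_1)$, relations (21) and (22) give

$$\mu_2\le-\Delta_\Gamma(\zeta-v^0)+f_2,\qquad f_2=\Delta_\Gamma\zeta-Rv^0+Dw+c-D\eta_2+C.$$

The same argument shows that $0\le\mu_2\le f_2\mathbf 1_{K_2}$ there. The two open sets contain $K_1\setminus\Sigma$ and $K_2\setminus\Sigma$, respectively. Thus $\mu_i\in L^\rho_{\rm loc}(\Gamma\setminus\Sigma)$ for all $\rho<\infty$.

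*Step 3: local boundedness.* Since $Dr=c+\mu_1-\mu_2$, we obtain successively on $\Gamma\setminus\Sigma$

$$r\in W^{1,\rho}_{\rm loc},\qquad Dv^0=\Pi(w+r)\in W^{1,\rho}_{\rm loc},\qquad v^0\in W^{2,\rho}_{\rm loc},\qquad Rv^0\in W^{1,\rho}_{\rm loc}.$$

Taking $\rho>N-1$ shows that $f_1$ and $f_2$ are locally bounded on their open sets. Now (24) and its analogue for $\mu_2$ prove (i). Assertion (ii) follows from Lemma 2 and Corollary 1.

*Step 4: wide control bounds.* If $a\le-1$ and $b\ge1$, then $\kappa=|\Gamma|$. The inequalities $Y_0\le y^0\le Y_\zeta$ bound $|c|$ and $\|w\|_\infty$ independently of $\xi_1,\xi_2$. Proposition 2 then gives

$$|u^0-g_0|\le|w+r|\le M_*,$$

with $M_*\ge1$ independent of $\xi_1,\xi_2$. Under the conditions in (iii), both $A_1$ and $A_2$ are therefore empty. □

We finally describe what can happen on $\Sigma$. For a measure $\lambda\ge0$ on $\Gamma$, let $p_\lambda$ be its Neumann potential, that is, the solution with mean zero of

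$$\Delta p_\lambda=\lambda(\Gamma)/|\Omega|,\qquad\partial_\nu p_\lambda=\lambda.$$

It is smooth up to the boundary away from $\operatorname{supp}\lambda$. We use the classical representation $p_\lambda(x)=\int_\Gamma\mathcal N(x,x')\,d\lambda(x')$. The Neumann function satisfies $|\mathcal N(x,x')|\le C|x-x'|^{2-N}$ and tends to $+\infty$ at its pole.

Let $\mathcal P$ be the set of nonnegative $\lambda\in H^{-1/2}(\Gamma)$ for which $p_\lambda$ is bounded. The multipliers in Theorem 3 belong to $\mathcal P$, because $p$ and $p-p_{\mu_1}+p_{\mu_2}$ are bounded and the two supports are disjoint. The next theorem is a converse.

**Theorem 4** *Let $\Gamma$ be smooth.*

*(i) Let $\lambda\in\mathcal P$ be nonzero, with $\operatorname{supp}\lambda\ne\Gamma$. There are smooth data with $h=0$, constant $\zeta>0$ and $\xi_1<0<\xi_2$ such that $\mathcal M^{1/2}=\{(\lambda,0)\}$. These data satisfy (N1)–(N2).*

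*(ii) One can choose such a $\lambda$ that is singular with respect to surface measure and belongs to no $H^{-s}(\Gamma)$ with $s<1/2$. For the corresponding problem and every $s\in[0,1/2)$, we have $\mathcal M^s=\emptyset$ and $\|\mu_\varepsilon\|_{H^{-s}}\to\infty$.*

**Proof** (i) Let $K=\operatorname{supp}\lambda$. Choose $0\le v\in C^\infty(\Gamma)$ with zero set $K$, and put

$$y^0=Pv,\qquad u^0=Dv,\qquad\zeta=1+\max v,\qquad y_d=y^0-\lambda(\Gamma)/|\Omega|,\qquad p=p_\lambda.$$

By Hopf's lemma, $u^0<0$ on $K$, and hence on the closure of an open neighbourhood $U\subset\Gamma$ of $K$. Take $\chi,\tilde\chi\in C_c^\infty(U)$ with values in $[0,1]$, such that $\chi=1$ near $K$ and $\tilde\chi=1$ on $\operatorname{supp}\chi$. Define

$$\xi_2=1+\|u^0\|_\infty,\qquad\xi_1=\tilde\chi u^0-(1-\tilde\chi)\xi_2,\qquad w_d=u^0-(1-\chi)p-\chi\sup_\Omega p. \tag{25}$$

These functions are smooth, with $\xi_1<0<\xi_2$ and $\xi_1\le u^0<\xi_2$. Since $g_0=g_\zeta=0$, hypotheses (N1)–(N2) hold.

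On $\operatorname{supp}\chi$ we have $w_d+p\le u^0=\xi_1$, and elsewhere $w_d+p=u^0$. So (11)–(13) hold with $\mu=(\lambda,0)$. By Lemma 2, the pair $(u^0,y^0)$ is optimal and $(\lambda,0)\in\mathcal M^{1/2}$.

Let $\mu'\in\mathcal M^{1/2}$, with adjoint state $p'$. By (11), $\mu_2'=0$ and $\operatorname{supp}\mu_1'\subset K$. The open set $\Gamma\setminus\overline U$ is nonempty because $\int_\Gamma u^0=0$. Both control bounds are inactive there, so $p'=u^0-w_d=p$ on this set. The harmonic function $p'-p$ thus has zero Cauchy data on an open part of $\Gamma$. By unique continuation, $p'=p$, and hence $\mu_1'=\lambda$.

(ii) Use a chart on a small part of $\Gamma$, with coordinates $(t,x')$ in a neighbourhood of $[-1,2]\times[0,1]^{N-2}$. The Cantor probability measure on $[0,1]$ has a bounded logarithmic potential on that interval. Its image $\gamma_k$ under $t\mapsto2^{-k}t$ therefore satisfies

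$$\sup_t\int\log^+\frac1{|t-t'|}\,d\gamma_k(t')\le Ck\qquad(k\ge1).$$

Define

$$\lambda=\Big(\sum_{k\ge1}k^{-3}\gamma_k\Big)\otimes dx'|_{[0,1]^{N-2}}.$$

Its support has surface measure zero. Integrating the Newton kernel in $x'$ gives at most $C(1+\log^+(1/|t-t'|))$. Since $\sum k^{-2}<\infty$, the Newton potential of $\lambda$ is bounded on the support. Comparison with a nearest point of the support shows that it is bounded everywhere. So $p_\lambda$ is bounded.

The measure $\lambda$ also has finite Newtonian energy. Hence $|\int\Phi\,d\lambda|\le C\|\nabla\Phi\|_{L^2(\mathbb R^N)}$ for test functions $\Phi$, and the extension theorem gives $\lambda\in H^{-1/2}(\Gamma)$. Thus $\lambda\in\mathcal P$.

Now take nonnegative functions $\beta_1\in C_c^\infty(-1,2)$ and $\beta_2\in C_c^\infty((0,1)^{N-2})$, with $\beta_1=1$ on $[0,1]$ and $\int\beta_2=1$. For $\varphi_k=\beta_1(2^kt)\beta_2(x')$, interpolation between $L^2$ and $H^1$ gives

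$$\|\varphi_k\|_{H^s(\Gamma)}\le C2^{-k(1/2-s)},\qquad\text{whereas}\qquad\langle\lambda,\varphi_k\rangle\ge k^{-3}.$$

Hence $\lambda\notin H^{-s}(\Gamma)$ for $s<1/2$. The remaining claims follow from (i), the inclusion $\mathcal M^s\subset\mathcal M^{1/2}$ and Corollary 1. □

In particular, the boundedness assumption cannot simply be deleted from Theorem 9 of KLS, even for a ball and smooth data.

**Remark 3** The condition $\xi_1\le g_\zeta$ cannot be omitted from Theorem 2. Let $\Gamma$ be smooth, let $h=0$, and let $0\le v\in C^\infty(\Gamma)$ vanish exactly at one point $x_0$. Put

$$y^0=Pv+1,\qquad u^0=Dv,\qquad\zeta=2v+1,\qquad y_d=y^0+1/|\Omega|,\qquad p=-p_{\delta_{x_0}}.$$

Since $p$ is bounded above, (25) with $K=\{x_0\}$ again defines smooth data. They satisfy (N1)–(N2), except that $g_\zeta=2u^0<\xi_1$ near $x_0$.

The system (11)–(13) holds with $\mu=(0,\delta_{x_0})$. Identity (15) remains valid by density, because $X\subset W^{1,\rho}(\Gamma)\subset C(\Gamma)$ and $p\in L^{\rho/(\rho-1)}(\Gamma)$ for $N-1<\rho<\infty$. So $(u^0,y^0)$ is optimal.

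By complementarity, any element of $\mathcal M^1$ is a multiple of $(0,\delta_{x_0})$. It must be zero, since $\delta_{x_0}\notin H^{-1}(\Gamma)$ for $N\ge3$. But zero is not a multiplier, because adding a small positive constant to $y^0$ lowers the cost. Hence $\mathcal M^s=\emptyset$ for all $s\in[0,1]$.
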